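# Optimal feature maps and the approximate rank of positive definite kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider replacing a positive definite kernel $K$ by a feature map $\psi$ into $\mathbb R^M$ such that $|K(x,y)-\langle\psi(x),\psi(y)\rangle|\le\varepsilon$ for all $x,y$. Since the random features of Rahimi and Recht, many constructions have been proposed, but the least possible $M$ has been understood only for special kernels.

We determine it for every kernel, up to the logarithm of a covering number. It is the least $m$ for which the eigenvalues of $K$ beyond the $m$-th sum to at most $\varepsilon\sqrt m$ under every input distribution. A logarithmic factor is needed in general: we extend Alon's rank bound for the identity to all well-conditioned kernel matrices.

For smooth kernels we remove the logarithm. Every $C^\alpha$ kernel on a $d$-dimensional domain has $M$ features with uniform error $O(M^{-1/2-\alpha/d})$. For the Matérn kernel of order $\nu$, the optimal number of features is $\Theta(\varepsilon^{-2d/(d+4\nu)})$. For the Laplace and ReLU neural tangent kernels it is $\Theta(\varepsilon^{-2d/(d+2)})$. In every fixed dimension, this is polynomially smaller than what random Fourier features or any Nyström method can achieve.

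## 1 Introduction

Kernel methods are commonly scaled up by writing the kernel approximately as an inner product of short vectors and then running a linear method. Storage and running time are then governed by the number of features. The following scenario shows why one may want the approximation to hold at every pair of inputs.

- A service fixes a feature map $\psi$ before it has seen any data.
- It receives points $x_1,\dots,x_n$ and stores only the average of the vectors $\psi(x_i)$.
- Later it is asked for the kernel density $\frac1n\sum_iK(x_i,y)$. It answers with the inner product of the stored vector and $\psi(y)$.

The answer is within $\varepsilon$ for every data set and query exactly when $\psi$ approximates $K$ uniformly within $\varepsilon$.

**Definition 1.1.** For a kernel $K$ on a set $X$, let $\operatorname{rank}_\varepsilon(K)$ be the least $M$ for which there are maps $\psi,\psi':X\to\mathbb R^M$ with
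$$\sup_{x,y}|K(x,y)-\langle\psi(x),\psi'(y)\rangle|\le\varepsilon .$$
Let $\operatorname{rank}^+_\varepsilon(K)$ be the least such $M$ when we require $\psi'=\psi$.

Two kinds of construction are in general use.

**Sampling.** Random features [RR07] estimate an integral representation of $K$ by Monte Carlo. Their error is of order $M^{-1/2}$ [SS15], however smooth the kernel is. Quadrature and quasi-Monte Carlo rules do better when the integrand is regular enough, as it is for the Gaussian kernel [ASYM16, DDR17, HSH24].

**Projection.** The Nyström method [WS01], pivoted Cholesky factorization and Mercer truncation project the canonical features onto a subspace. They benefit from smoothness, but they are slow for rough kernels. For the Laplace kernel in dimension $d$, their error is at least of order $M^{-1/d}$.

Analyses of these methods leave open the question behind all of them: *how many features does a given kernel need, when any feature map is allowed?*

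### 1.1 The number of features of a kernel

**A spectral formula.** Let $T_m$ be the sum of all but the $m$ largest eigenvalues of $K$, maximized over input distributions. Define
$$s_\varepsilon(K)=\min\{m\ge1:\ T_m\le\varepsilon\sqrt m\}.$$
Theorem 2.1 shows that
$$\tfrac14 s_\varepsilon\ \le\ \operatorname{rank}_\varepsilon\ \le\ \operatorname{rank}^+_\varepsilon\ \le\ C\,s_\varepsilon\log(2+N/s_\varepsilon),$$
where $C$ is an absolute constant and $N$ is the size of the domain, or of a net of it. No stationarity, eigenvalue decay or bound on eigenfunctions is assumed.

Up to constant factors in the error and in $M$, the best projection method has error $T_M$. The theorem therefore says that the optimal error is roughly $T_M/\sqrt M$. The gains from sampling and from projection multiply, and no feature map does better.

**Exact rates.** For smooth kernels we construct features with no logarithmic loss (Theorem 3.2). On a $d$-dimensional domain, this gives the following errors with $M$ features.

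| Kernel | Random features, at best | Projection, at best | Optimal |
|---|---|---|---|
| Laplace, ReLU neural tangent | $M^{-1/2}$ | $M^{-1/d}$ | $\Theta(M^{-1/2-1/d})$ |
| Matérn of order $\nu$ | $M^{-1/2}$ | $M^{-2\nu/d}$ | $\Theta(M^{-1/2-2\nu/d})$ |
| $\exp(-\lVert x-y\rVert_1)$ on a cube | $M^{-1/2}$ | $M^{-1}$ | $\tilde\Theta(M^{-3/2})$ |

The constants and logarithmic factors in this table depend on the kernel and the domain. When the dimension grows, Theorem 2.1 still applies, but it leaves a gap of order $d\log(1/\varepsilon)$.

**The logarithm.** For arbitrary kernels, the dependence on $N$ cannot be removed. Alon [Alo09] proved that the $N\times N$ identity has approximate rank $\Omega(\varepsilon^{-2}\log N/\log(1/\varepsilon))$. We prove the same bound for every matrix $K\succeq I$ (Theorem 2.7). Random projection is thus nearly optimal on each well-conditioned Gram matrix.

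### 1.2 Overview of technical contributions

**From the spectrum to features.** By the minimax theorem, there is a subspace of dimension $2m$ within squared distance $2T_m$ of every canonical feature vector. We keep this subspace exactly and apply dimension reduction to the residuals. Keeping a coarse part and compressing the rest is a known device in the theory of widths [Kas77]. Gopalan et al. [GORSS24] use it with Johnson–Lindenstrauss matrices to bound the approximate rank of convex functions.

**From features to the spectrum.** Removing the range of a rank-$M$ approximation leaves trace at least $T_M$ under the worst distribution. All of this trace belongs to the error matrix, which can supply only $\varepsilon(1+\sqrt M)$. To gain a factor of $\log N$, we run a similar argument with spaces of polynomials in the features.

**Removing the logarithm.** The residuals of a smooth kernel are combinations of $O(M)$ vectors at the first scale, together with more numerous but shorter vectors at finer scales. A random projection loses $\sqrt{\log M}$ already at the first scale. We use an embedding whose error on the first $n$ vectors is $O(\sqrt{\log(2+n/M)/M})$, for all $n$ at once. It comes from a matrix form of partial coloring, in which eigenvalues play the role of colors.

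### 1.3 Organization

Section 2 proves the spectral formula and the extension of Alon's bound. Section 3 treats smooth kernels. Section 4 gives applications, and Section 5 discusses further related work. Appendix A proves a covering estimate.

## 2 Uniform approximations to kernels

A *kernel* on $X$ is a bounded function of the form $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ maps $X$ into a real Hilbert space. We write $K\preceq K'$ if $K'-K$ is a kernel. Logarithms are natural. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$.

Let $\mu$ be a finitely supported probability measure on $X$. Let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the eigenvalues of the matrix $\big(\sqrt{\mu(x)\mu(y)}\,K(x,y)\big)$, padded with zeros. The nonzero ones are also those of $C_\mu=\mathbb E_\mu[\varphi(x)\otimes\varphi(x)]$. Put
$$T_m(K)=\sup_\mu\sum_{j>m}\lambda_j(\mu),\qquad s_\varepsilon(K)=\min\{m\ge1:T_m(K)\le\varepsilon\sqrt m\}.$$
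The quantity $T_m(K)$ is nonincreasing in $m$ and monotone in $K$ under $\preceq$. By Ky Fan's principle,
$$\sum_{j>m}\lambda_j(\mu)=\min\big\{\operatorname{tr}((I-P)C_\mu):\ 0\preceq P\preceq I,\ \operatorname{tr}P\le m\big\}.\tag{1}$$

A set $X_0\subseteq X$ is an *$\eta$-net* if every $x\in X$ has some $x_0\in X_0$ with $\sup_y|K(x,y)-K(x_0,y)|\le\eta$. A finite $X$ is a net of itself. A Hölder continuous kernel on a bounded subset of $\mathbb R^d$ has $\eta$-nets of size $(1/\eta)^{O(d)}$.

**Theorem 2.1.** *Let $K$ be a kernel with an $\varepsilon/4$-net of size $N$, where $0<\varepsilon<\sup_xK(x,x)$. Let $s=s_\varepsilon(K)$. Then, for an absolute constant $C$,*
$$\frac s4\le\operatorname{rank}_\varepsilon(K)\le\operatorname{rank}_\varepsilon^+(K)\le C\,s\log\Big(2+\frac Ns\Big).$$

### 2.1 Constructing a feature map

**From the spectrum to a subspace.** The first step rounds a standard relaxation of subspace fitting [VVYZ07].

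**Lemma 2.2.** *For every finite $X_0\subseteq X$ and $m\ge1$, there is a subspace $F$ with $\dim F\le2m$ such that $\operatorname{dist}(\varphi(x),F)^2\le2T_m$ for all $x\in X_0$.*

*Proof.* Work in the span of $\varphi(X_0)$. The objective in (1) is affine in each of $\mu$ and $P$, and both range over compact convex sets. The minimax theorem gives a feasible $P$ with
$$\langle\varphi(x),(I-P)\varphi(x)\rangle\le T_m\qquad\text{for all }x\in X_0.$$
Let $F$ be spanned by the eigenvectors of $P$ with eigenvalue above $1/2$. Then $\dim F\le2m$, and the projection onto $F^\perp$ is $\preceq2(I-P)$. ∎

**Removing a constant fraction of the dimensions.** We need the following covering estimate, which is proved in Appendix A.

**Lemma 2.3.** *Let $A_1,\dots,A_N$ lie in the unit ball of a Euclidean space. Let $D\ge1$ and $\omega_n=\sqrt{\log(2+n/D^2)}$. Then the set $\{\sum_na_nA_n/\omega_n:\|a\|_1\le1\}$ can be covered by at most $e^{D^2/40}$ balls of radius $85/D$.*

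The next lemma is a matrix analogue of partial coloring [Spe85]. As in the work of Eldan and Singh [ES18], we consider the maximizer of a random linear objective.

**Lemma 2.4 (Rank reduction).** *Let $A_1,\dots,A_N$ be symmetric $D\times D$ matrices with $\|A_n\|_F\le1$. There is a matrix $\Sigma\succeq0$ of rank at most $(1-\frac1{400})D$ such that, with $C_1=8500$,*
$$|\langle\Sigma-I,A_n\rangle|\le C_1\sqrt{\frac{\log(2+n/D^2)}{D}}\qquad\text{for all }n.$$

*Proof.* If $D\le7$, take $\Sigma=0$ and use $|\operatorname{tr}A_n|\le\sqrt D$. Assume $D\ge8$, and put $\eta=C_1/\sqrt D$. With $\omega_n$ as in Lemma 2.3, define
$$\mathcal Q=\{Z=Z^\top:\ \|Z\|_{\rm op}\le1,\ |\langle Z,A_n\rangle|\le\eta\omega_n\text{ for all }n\}.$$
It suffices to find $Z\in\mathcal Q$ with at least $D/200$ eigenvalues of modulus one, since one of $I+Z$ and $I-Z$ then serves as $\Sigma$. Suppose there is no such $Z$.

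*Step 1: every symmetric matrix has a special decomposition.* Let $G$ be symmetric, and let $Z$ maximize $\langle G,Z\rangle$ over $\mathcal Q$. The origin is interior to every constraint, so the normal cone of $\mathcal Q$ at $Z$ is the sum of the normal cones of the constraints. Hence
$$G=W+\sum_na_nA_n/\omega_n,\qquad \langle W,Z\rangle=\|W\|_*,\qquad a_n\langle Z,A_n/\omega_n\rangle=\eta|a_n|.$$
The middle identity forces each eigenvector of $W$ with nonzero eigenvalue to be an eigenvector of $Z$ with eigenvalue $\pm1$. Thus $\operatorname{rank}W\le D/200$. Pairing the decomposition with $Z$ gives
$$\eta\|a\|_1\le\langle G,Z\rangle\le\sqrt D\,\|G\|_F.$$
In particular, $\|G\|_F\le D$ implies $\|a\|_1\le D^2/C_1$.

*Step 2: one neighborhood of low-rank matrices has large measure.* By Step 1 and Lemma 2.3, the ball $\{\|G\|_F\le D\}$ is covered by at most $e^{D^2/40}$ sets of the form
$$\Gamma_Y=\{Y+W+R:\ \operatorname{rank}W\le D/200,\ \|R\|_F\le D/100\}.$$
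Let $G$ be a standard Gaussian vector in the space of symmetric matrices. Since $\mathbb E\|G\|_F^2=D(D+1)/2\le\frac34D^2$, the ball has probability at least $1/4$. So some $\Gamma_Y$ has probability at least $\frac14e^{-D^2/40}$.

Let $G'$ be an independent copy of $G$. Then $H=(G-G')/\sqrt2$ is again standard Gaussian. Let $f(H)$ be its Frobenius distance to the matrices of rank at most $D/100$. If both $G$ and $G'$ lie in $\Gamma_Y$, then $f(H)\le D/50$. Therefore
$$\Pr[f(H)\le D/50]\ge\tfrac1{16}e^{-D^2/20}.\tag{2}$$

*Step 3: a Gaussian matrix is far from low rank.* By the Eckart–Young theorem,
$$f(H)\ge\|H\|_F-\sqrt{D/100}\,\|H\|_{\rm op}.$$
The variance of $\|H\|_F$ is at most one, so $\mathbb E\|H\|_F\ge D/\sqrt2$. Also, $H$ is distributed as the symmetric part of a matrix of independent standard normals, so $\mathbb E\|H\|_{\rm op}\le2\sqrt D$. Hence $\mathbb Ef(H)\ge D/2$. The function $f$ is $1$-Lipschitz, so Gaussian concentration gives
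$$\Pr[f(H)\le D/50]\le e^{-(0.48D)^2/2}\le e^{-D^2/10}.$$
For $D\ge8$ we have $e^{D^2/20}>16$, so this contradicts (2). ∎

**From rank reduction to an embedding.** Iterating Lemma 2.4 gives a Johnson–Lindenstrauss lemma in which earlier vectors receive better guarantees. Section 5 discusses the version with a common tolerance for all pairs.

**Lemma 2.5 (Graded embedding).** *There is an absolute constant $C_2\ge1$ with the following property. Let $v_1,\dots,v_N$ have norm at most one, and let $M\ge C_2^2\log(2+N/M)$ be an integer. Then there is a linear map $J$ from their span to $\mathbb R^M$ such that, for all $i\le j$,*
$$|\langle Jv_i,Jv_j\rangle-\langle v_i,v_j\rangle|\le C_2\sqrt{\frac{\log(2+j/M)}{M}}.$$

*Proof.* We transform the vectors repeatedly until they lie in dimension at most $M$. Suppose they currently lie in $\mathbb R^D$ with $D>M$, and that their squared norms are at most $2$.

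List the pairs $i\le j$ by increasing $j$, so that $(i,j)$ has position $n\le j^2$. Apply Lemma 2.4 to the matrices $A_n=(v_iv_j^\top+v_jv_i^\top)/4$, and replace each $v_i$ by $\Sigma^{1/2}v_i$. The new vectors lie in dimension at most $(1-\frac1{400})D$. Since $\log(2+j^2/D^2)\le2\log(2+j/M)$, the inner product $\langle v_i,v_j\rangle$ changes by at most
$$2\sqrt2\,C_1\sqrt{\log(2+j/M)/D}.$$

The successive values of $D$ decrease geometrically and exceed $M$. The sum of $D^{-1/2}$ over all steps is therefore at most $800M^{-1/2}$. So the accumulated error always obeys the stated bound with $C_2=1600\sqrt2\,C_1$. By the hypothesis on $M$, this bound is at most one. The squared norms thus stay at most $2$, as each step requires. ∎

**Putting things together.**

*Proof of the upper bound in Theorem 2.1.* Let $X_0$ be the net. Apply Lemma 2.2 with $m=s$, and let $\Pi$ be the projection onto $F^\perp$. For $x\in X_0$ we have $\|\Pi\varphi(x)\|^2\le2\varepsilon\sqrt s$.

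Rescale these $N$ residuals and apply Lemma 2.5 with $M=\lceil16C_2^2\,s\log(2+N/s)\rceil$. Since $M\ge s$, the hypothesis of the lemma holds. The resulting map $J$ changes the inner products of the residuals by at most
$$2\varepsilon\sqrt s\cdot C_2\sqrt{\log(2+N/s)/M}\le\varepsilon/2.$$
Hence $\psi(x)=\big((I-\Pi)\varphi(x),\,J\Pi\varphi(x)\big)$ uses at most $2s+M$ coordinates and has error at most $\varepsilon/2$ on $X_0\times X_0$.

Give every other point the features of its representative in $X_0$. Replacing both arguments of $K$ by their representatives changes its value by at most $\varepsilon/2$. ∎

### 2.2 Lower bounds for approximate rank

**Lemma 2.6.** *Suppose $\tilde K$ has rank at most $M$ and $\sup|K-\tilde K|\le\varepsilon$. Then $T_M\le\varepsilon(1+\sqrt M)$. If $K-\tilde K$ is itself a kernel, then $T_M\le\varepsilon$.*

*Proof.* Fix $\mu$. Let $A$ and $\tilde A$ be the matrices of $K$ and $\tilde K$ on its support, with entries multiplied by $\sqrt{\mu(x)\mu(y)}$. The difference $E=A-\tilde A$ satisfies $|\operatorname{tr}E|\le\varepsilon$ and $\|E\|_F\le\varepsilon$.

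Let $P$ be the orthogonal projection onto the column space of $\tilde A$. Then $(I-P)\tilde A=0$ and $\|P\|_F\le\sqrt M$. Since $A\succeq0$,
$$\sum_{j>M}\lambda_j(\mu)\le\operatorname{tr}((I-P)A)=\operatorname{tr}E-\operatorname{tr}(PE)\le\varepsilon+\varepsilon\sqrt M.$$
If $E\succeq0$, then $\operatorname{tr}(PE)\ge0$ and the last term can be dropped. ∎

The second assertion applies to every projection method, whatever landmarks or reference measure it uses.

*Proof of the lower bound in Theorem 2.1.* Let $M=\operatorname{rank}_\varepsilon(K)$. The assumption on $\varepsilon$ gives $M\ge1$. By Lemma 2.6, $T_{4M}\le T_M\le2\varepsilon\sqrt M=\varepsilon\sqrt{4M}$. Hence $s\le4M$. ∎

We next show that the factor $\log N$ is nearly attained on a large class of inputs.

**Theorem 2.7.** *Let $K\succeq\lambda I$ be an $N\times N$ matrix. Suppose that $t=\lambda/\varepsilon\ge16$ and $N\ge2t^2$. Then*
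$$\operatorname{rank}_\varepsilon(K)\ge\frac{t^2\log(N/2)}{240\log t}.$$

If the diagonal of $K$ is $O(\lambda)$, then $s_\varepsilon(K)=O(t^2)$. The upper bound in Theorem 2.1 is then tight up to a factor $O(\log t)$.

Alon's proof for $K=I$ takes entrywise powers, which relies on the off-diagonal entries being small. We instead use powers to build a dual certificate. We need the following reweighting lemma of Cohen et al. [CLM+15, Lemma 1]. For every subspace $U\subseteq\mathbb R^N$ there is a vector $w\in[0,1]^N$, with at most $2\dim U$ entries different from one, such that the orthogonal projection onto $\operatorname{diag}(w)U$ has all diagonal entries at most $1/2$.

*Proof.* Let $\tilde K$ have rank $M$ and entrywise error at most $\varepsilon$. Put
$$k=\Big\lfloor\frac{\log(N/2)}{2\log t}\Big\rfloor\ge1,\qquad\theta=\frac{e(M+k)}k .$$
We claim that $\theta\ge t^2/16$. This gives $M\ge k\,(t^2/(16e)-1)\ge kt^2/60$. The theorem then follows from $k\ge\log(N/2)/(4\log t)$.

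Suppose instead that $\theta<t^2/16$. Regard a basis of the column space of $\tilde K$ as $M$ functions on $\{1,\dots,N\}$. Let $V_j\subseteq\mathbb R^N$ be the space of polynomials of degree at most $j$ in these functions. Then
$$\dim V_k\le\binom{M+k}k\le\theta^k<N/2.$$
The reweighting lemma applied to $V_k$ therefore gives a nonzero $w$. Let $\Pi_j$ be the projection onto $U_j=\operatorname{diag}(w)V_j$, and let $h_j=\dim U_j$. These spaces are nested, so every $\Pi_j$ with $j\le k$ has diagonal at most $1/2$. Since $h_0=1$ and $h_k\le\theta^k$, some $j<k$ satisfies $h_{j+1}\le\theta h_j$.

For this $j$, consider the entrywise product
$$Z=\Pi_j\circ(I-\Pi_{j+1})=\sum_u\operatorname{diag}(u)\,(I-\Pi_{j+1})\operatorname{diag}(u),$$
where $u$ runs over an orthonormal basis of $U_j$. It has three properties.

- $Z\succeq0$ and $\operatorname{tr}Z\ge h_j/2$.
- $Z\tilde K=0$, because the entrywise product of $u$ with a column of $\tilde K$ lies in $U_{j+1}$.
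- By Cauchy–Schwarz, $\sum_{a,b}|Z_{ab}|\le h_j+\|\Pi_j\|_F\|\Pi_{j+1}\|_F\le h_j(1+\sqrt\theta)$.

Consequently
$$\lambda h_j/2\le\langle Z,K\rangle=\langle Z,K-\tilde K\rangle\le\varepsilon h_j(1+\sqrt\theta).$$
This gives $t/2\le1+t/4$, which contradicts $t\ge16$. ∎

## 3 Smooth kernels

Let $X\subset\mathbb R^p$ be compact, and let $d>0$. We say that $X$ has *dimension at most $d$* if it meets $O(2^{\ell d})$ dyadic cubes of side $2^{-\ell}$. It has *dimension $d$* if it meets $\Theta(2^{\ell d})$ of them. Cubes, spheres and compact smooth submanifolds have their usual dimensions. In this section and in Sections 4.1 and 4.2, constants may depend on $X$ and $K$.

Write $\Delta_h^r\varphi(x)=\sum_{i=0}^r(-1)^i\binom ri\varphi(x+ih)$.

**Definition 3.1.** Let $\nu>0$. A kernel on $X$ is *$\nu$-smooth* if it has a feature map $\varphi$ that extends continuously to an open set $\Omega\supset X$ and satisfies the following condition. For some integer $r\ge1$, we have $\|\Delta_h^r\varphi(x)\|\le C|h|^\nu$ whenever the segment $[x,x+rh]$ lies in $\Omega$.

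A kernel in the Hölder class $C^\alpha(\Omega\times\Omega)$ is $\alpha/2$-smooth. To see this, take $2r>\alpha$ and write
$$\|\Delta_h^r\varphi(x)\|^2=\sum_{i,j}(-1)^{i+j}\binom ri\binom rjK(x+ih,x+jh).$$
This double difference annihilates polynomials of total degree below $2r$. Taylor expansion at $(x,x)$ therefore bounds it by $O(|h|^\alpha)$.

**Theorem 3.2.** *If $X$ has dimension at most $d$ and $K$ is $\nu$-smooth, then as $\varepsilon\to0$,*
$$\operatorname{rank}^+_\varepsilon(K)=O\big(\varepsilon^{-2d/(d+4\nu)}\big).$$
*Equivalently, $M$ features give uniform error $O(M^{-1/2-2\nu/d})$.*

The proof has three steps.

**Local polynomials.** Call a closed dyadic cube of side $2^{-\ell}$ that meets $X$ a *level-$\ell$ cube*. We consider only levels large enough that all such cubes lie in $\Omega$.

For a cube $Q$, let $I_Q$ be tensor-product Lagrange interpolation on a fixed grid of $r^p$ nodes, rescaled to $Q$. This operator reproduces polynomials of degree less than $r$ in each variable. On $Q$, the absolute values of its Lagrange basis functions sum to at most a constant depending on $r$ and $p$.

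We use Whitney's theorem in its multivariate form [Bru70]. It states that a continuous real function $f$ on $Q$ is uniformly within $C(r,p)\sup|\Delta_h^rf(x)|$ of a polynomial of degree less than $r$. The supremum is over segments $[x,x+rh]\subseteq Q$. Apply this to $f=\langle\varphi(\cdot),v\rangle$ for each unit vector $v$. Since $I_Q$ is linear and bounded, every level-$\ell$ cube satisfies
$$\sup_{x\in Q}\|\varphi(x)-I_Q\varphi(x)\|\le C2^{-\ell\nu}.\tag{3}$$

**A short list of vectors at each scale.** For each $x\in X$, fix a nested sequence of level-$\ell$ cubes $Q_\ell(x)$ containing $x$. Put $g_\ell(x)=I_{Q_\ell(x)}\varphi(x)$.

Let $Q$ be a level-$\ell$ cube with parent $Q'$. The polynomial $I_Q\varphi-I_{Q'}\varphi$ is the interpolant of its own values at the nodes of $Q$. By (3), these values have norm $O(2^{-\ell\nu})$. Collect them over all level-$\ell$ cubes and rescale. This gives a set $V_\ell$ of $O(2^{\ell d})$ vectors of norm at most one such that
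$$g_\ell(x)-g_{\ell-1}(x)\in C2^{-\ell\nu}\operatorname{conv}(\pm V_\ell)\qquad\text{for all }x\in X.\tag{4}$$

**Putting things together.**

*Proof of Theorem 3.2.* For a large integer $L$, set
$$m=\lceil2^{Ld}\rceil,\qquad\rho=2^{-L\nu},\qquad t_0=\lceil(\log_2m)/(2\nu)\rceil.$$
The span $F$ of $g_L(X)$ has dimension $O(m)$. Let $\Pi$ be the projection onto $F^\perp$, and define
$$\xi(x)=\Pi g_{L+t_0}(x)=\sum_{t=1}^{t_0}\Pi\big(g_{L+t}(x)-g_{L+t-1}(x)\big).$$
By (3), we have $\|\Pi\varphi(x)\|=O(\rho)$ and $\|\Pi\varphi(x)-\xi(x)\|=O(\rho/\sqrt m)$. Hence
$$|\langle\Pi\varphi(x),\Pi\varphi(y)\rangle-\langle\xi(x),\xi(y)\rangle|=O(\rho^2/\sqrt m).\tag{5}$$

List the vectors of $\Pi V_{L+1},\dots,\Pi V_{L+t_0}$ in that order. Those from level $L+t$ have positions $O(m2^{td})$. The whole list has length $m^{O(1)}$, so Lemma 2.5 applies with $M=m$ once $L$ is large. On a pair of vectors from levels $L+t$ and $L+t'$, the resulting map $J$ has error $O(\sqrt{(t+t')/m})$. By (4) and bilinearity,
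$$|\langle J\xi(x),J\xi(y)\rangle-\langle\xi(x),\xi(y)\rangle|\le\frac{C\rho^2}{\sqrt m}\sum_{t,t'\ge1}2^{-(t+t')\nu}\sqrt{t+t'}=O\Big(\frac{\rho^2}{\sqrt m}\Big).\tag{6}$$

The map $\psi(x)=\big((I-\Pi)\varphi(x),\,J\xi(x)\big)$ has $O(m)$ coordinates. By (5) and (6), its error is $O(\rho^2/\sqrt m)=O(m^{-1/2-2\nu/d})$. Take the least admissible $L$ for which this bound is at most $\varepsilon$. ∎

## 4 Main applications

### 4.1 Matérn, Laplace and neural tangent kernels

Up to scaling, the Matérn kernel of order $\nu>0$ on $\mathbb R^p$ is
$$K_\nu(x,y)=\int e^{i\langle\omega,x-y\rangle}(1+|\omega|^2)^{-\nu-p/2}\,d\omega .$$
Its reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^{\nu+p/2}$. The case $\nu=1/2$ is the Laplace kernel $e^{-|x-y|}$.

**Theorem 4.1.** *Let $X\subset\mathbb R^p$ have dimension $d$. Suppose that $cK_\nu\preceq K\preceq CK_\nu$ on $X$ for some $c,C>0$. Then both $\operatorname{rank}_\varepsilon(K)$ and $\operatorname{rank}^+_\varepsilon(K)$ are*
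$$\Theta\big(\varepsilon^{-2d/(d+4\nu)}\big).$$
*Every $\varepsilon$-approximation $\tilde K$ for which $K-\tilde K$ is a kernel has rank $\Omega(\varepsilon^{-d/(2\nu)})$.*

*Proof.* Let $\varphi_\nu$ be the canonical feature map of $K_\nu$. For an integer $r>\nu$,
$$\|\Delta_h^r\varphi_\nu(x)\|^2\le\int\min(|\omega||h|,2)^{2r}\,|\omega|^{-2\nu-p}\,d\omega=O(|h|^{2\nu}).$$
Since $K\preceq CK_\nu$, the assignment $\varphi_\nu(x)\mapsto\varphi(x)$ for $x\in X$ extends to a bounded linear operator $B$. The map $B\varphi_\nu$ is defined on all of $\mathbb R^p$ and shows that $K$ is $\nu$-smooth. Theorem 3.2 gives the upper bound.

For the lower bounds, use the dimension of $X$ to choose $2m$ points $x_i\in X$ at mutual distance at least $h=\Theta(m^{-1/d})$, with $h\le1$. Let $b$ be a smooth function supported in the open ball of radius $1/2$, with $b(0)=1$. Given $a\in\mathbb R^{2m}$, put
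$$f=\sum_ia_i\,b((\cdot-x_i)/h).$$
The supports are disjoint, so $\|f\|_{H^q}=O(h^{p/2-q}|a|)$ for integers $q\ge0$. Hölder's inequality in the Fourier domain extends this bound to $q=\nu+p/2$. The reproducing property now gives
$$|a|^2=\sum_ia_if(x_i)\le O(h^{-\nu}|a|)\Big(\sum_{i,j}a_ia_jK_\nu(x_i,x_j)\Big)^{1/2}.$$
So the Gram matrices of $K_\nu$ and of $K$ on these points have least eigenvalue $\Omega(h^{2\nu})$. The uniform measure on the points yields $T_m=\Omega(m^{-2\nu/d})$. Both lower bounds follow from Lemma 2.6. ∎

Consider the neural tangent kernel of a fully connected ReLU network with biases and any fixed number of hidden layers. On the sphere, its RKHS contains the same functions as that of the Laplace kernel [GYK+20, CX21]. By Aronszajn's inclusion theorem [Aro50], each of the two kernels is then dominated by a multiple of the other. Theorem 4.1 gives the following.

**Corollary 4.2.** *On the sphere $S^d$, the optimal number of features for the Laplace kernel, and for each of these neural tangent kernels, is $\Theta(\varepsilon^{-2d/(d+2)})$.*

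### 4.2 Product kernels and invariant kernels

Theorem 2.1 also detects structure that isotropic smoothness misses.

**Corollary 4.3.** *Let $K(x,y)=e^{-\|x-y\|_1}$ on $[0,1]^d$, with $d$ fixed. Then $\operatorname{rank}^+_\varepsilon(K)$ is at least $\Omega(\varepsilon^{-2/3})$ and at most $\varepsilon^{-2/3}\log^{O(d)}(1/\varepsilon)$.*

*Proof.* For the lower bound, restrict to an edge of the cube and apply Theorem 4.1.

For the upper bound, let $\varphi$ be the feature map in dimension one. Let $F_\ell$ be the span of its values on the grid of spacing $2^{-\ell}$. Since $\|\varphi(x)-\varphi(x')\|^2\le2|x-x'|$, the component of $\varphi(x)$ in $F_\ell\ominus F_{\ell-1}$ has squared norm $O(2^{-\ell})$. Here $F_{-1}=0$.

In dimension $d$, the feature map is the tensor product of $d$ copies of $\varphi$. Keep the components with $\ell_1+\dots+\ell_d\le L$. They lie in a space of dimension $m=O(2^LL^{d-1})$, and the residual has squared norm $O(2^{-L}L^{d-1})$. By (1), this bounds $T_m$. Hence $s_\varepsilon\le\varepsilon^{-2/3}\log^{O(d)}(1/\varepsilon)$, and Theorem 2.1 applies. ∎

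For dot-product kernels on spheres and hypercubes, and for stationary kernels on tori, $T_m$ can be read from the usual spectrum.

**Proposition 4.4.** *Suppose a compact group acts continuously and transitively on a compact metric space $X$, and that $K$ is continuous and invariant. Let $\lambda_j$ be the eigenvalues of $K$ under the invariant probability measure $\sigma$. Then $T_m=\sum_{j>m}\lambda_j$.*

*Proof.* Empirical covariance operators converge to $C_\sigma$ in trace norm, so $T_m\ge\sum_{j>m}\lambda_j$.

For the converse, the group acts on the closed span of $\varphi(X)$ by orthogonal maps that commute with $C_\sigma$. Average a projection onto $m$ leading eigenvectors over the group. The result $P$ is feasible in (1), and $\langle\varphi(x),(I-P)\varphi(x)\rangle$ does not depend on $x$. Its value is therefore $\operatorname{tr}((I-P)C_\sigma)=\sum_{j>m}\lambda_j$. Now use this $P$ in (1) for every $\mu$. ∎

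### 4.3 Kernel matrices

**Corollary 4.5.** *Let $K\succeq0$ be an $N\times N$ matrix with $N\ge2$, and suppose $R=\operatorname{rank}_\varepsilon(K)\ge1$.*

1. *For every integer $t\ge1$, $\operatorname{rank}^+_{\varepsilon/t}(K)=O(t^2R\log N)$.*
2. *If $0\preceq K'\preceq K$, then $\operatorname{rank}^+_\varepsilon(K')=O(R\log N)$.*
3. *A randomized polynomial-time algorithm finds $O(R\log N)$ features with error at most $\varepsilon$.*

*Proof.* The definitions give $s_{\varepsilon/t}(K)\le t^2s_\varepsilon(K)$ and $s_\varepsilon(K')\le s_\varepsilon(K)$. Together with Theorem 2.1, this proves the first two claims.

For the third, finding the best $P$ in Lemma 2.2 is a semidefinite program with value $T_m$. Solve it to additive accuracy $\varepsilon$ for each $m\le N$. Take the least $m$ whose computed solution has value at most $2\varepsilon\sqrt m$. Then $m\le s_\varepsilon\le4R$.

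Rounding as in Lemma 2.2 leaves residuals of squared norm at most $4\varepsilon\sqrt m$. With high probability, a Gaussian projection to $O(m\log N)$ dimensions preserves their inner products within $\varepsilon$. ∎

The algorithm meets the target error with no slack. The first claim has no analogue for general matrices. For example, $\varepsilon$ times a Hadamard matrix is within $\varepsilon$ of zero, but needs rank at least $3N/4$ for error $\varepsilon/2$.

## 5 Further related work

**Kernel approximation.** Sriperumbudur and Szabó [SS15] give optimal uniform bounds for the random Fourier estimator. Huang, Sun and Huang [HSH24] obtain error $\tilde O(1/M)$ with quasi-Monte Carlo features for a class that includes the Gaussian kernel. Modell [Mod24] bounds the entrywise error of spectral truncation under hypotheses on eigenvalues and eigenfunctions. These results concern particular estimators, whereas Theorem 2.1 concerns the best feature map. Leverage-score sampling [Bac17] gives operator guarantees relative to a fixed input distribution, which is a different objective.

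**Approximate rank.** Upper bounds of order $\varepsilon^{-2}\log N$ from random projection appear in [ALSV13, UT19]. Gopalan et al. [GORSS24] prove that the approximate rank of $|x-y|$ on $[0,1]$ is $\tilde\Theta(\varepsilon^{-2/3})$. Their result covers the Brownian kernel $\min(x,y)$, which has $d=1$ and $\nu=1/2$. Lemma 2.6 extends the trace argument for perturbed identity matrices in [Alo09] to arbitrary spectra. Projection followed by random sketching is also used for trace estimation in [MMMW21].

**Approximation theory.** Reade [Rea83] and Kühn [Küh87] showed that the eigenvalues of a positive definite $C^\alpha$ kernel decay as $O(j^{-1-\alpha/d})$. This gives error $O(M^{-1/2-\alpha/d})$ in $L_2$. Theorem 3.2 attains the same rate uniformly, with a positive definite approximant. For stationary kernels on the torus, uniform rates with this exponent follow from sparse trigonometric approximation [DT95]. Those arguments rely on the kernel being a function of $x-y$. On regular domains, the lower bound on the approximate rank in Theorem 4.1 also follows from the classical eigenvalue asymptotics. Such $L_2$ lower bounds cannot give Theorem 2.1, since they are vacuous for the identity matrix when $\varepsilon\ge N^{-1/2}$.

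**Dimension reduction.** Larsen and Nelson [LN17] conjectured that $O(\varepsilon^{-2}\log(2+\varepsilon^2N))$ dimensions suffice in the Johnson–Lindenstrauss lemma. Alon and Klartag [AK17] proved a bipartite version for inner products. We understand that the conjecture is proved in a preprint of Jain [Jai26], which we have not been able to consult. We claim no priority for Lemma 2.5 with a common tolerance for all pairs. Theorem 3.2 needs the graded form, with one linear map serving all scales, so we have given a full proof.

## Appendix A. Proof of Lemma 2.3

We use a weighted form of Maurey's empirical method [Pis81]. Put $b=D^2/2400$, and fix $a$ with $\|a\|_1\le1$. Independently for each $n$, round $ba_n/\omega_n^2$ without bias to one of the two nearest integers, and call the result $z_n$. Then
$$\mathbb E|z_n|=b|a_n|/\omega_n^2,\qquad\operatorname{Var}z_n\le b|a_n|/\omega_n^2.$$
The vector $Y=b^{-1}\sum_nz_n\omega_nA_n$ has mean $\sum_na_nA_n/\omega_n$. Moreover,
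$$\mathbb E\|Y-\mathbb EY\|^2\le\frac1b,\qquad\mathbb E\sum_n|z_n|\omega_n^2\le b.$$
By Markov's inequality, some outcome satisfies both
$$\|Y-\mathbb EY\|\le\sqrt{3/b}\le85/D\qquad\text{and}\qquad\sum_n|z_n|\omega_n^2\le3b.$$

It remains to count the integer vectors that satisfy the second condition. Let $q_n=e^{-10\omega_n^2}=(2+n/D^2)^{-10}$. Then $q_n\le1/2$, and
$$\sum_nq_n\le D^2\int_0^\infty(2+u)^{-10}\,du=\frac{D^2}{4608}.$$
The number of such vectors is therefore at most
$$e^{30b}\prod_n\sum_{z\in\mathbb Z}q_n^{|z|}\ \le\ e^{30b}\prod_n(1+4q_n)\ \le\ \exp\Big(\frac{D^2}{80}+\frac{D^2}{1152}\Big)\ \le\ e^{D^2/40}.$$
The corresponding vectors $Y$ are the centers of the required balls. ∎
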